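\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Nsw}{\mathrm{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}

\title[Stabilizing switching signals and weighted flags]{Stabilizing switching signals and weighted flags: a theorem of the alternative}
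\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Switched systems, input/output-to-state stability, restricted switching, lower spectral radius, flag manifolds}

\begin{document}

\begin{abstract}
We ask when a switched system has a stabilizing switching signal that obeys given restrictions on its switches and dwell times. We first prove a theorem of the alternative for every multiplicatively closed set of real square matrices. Either the set contains a matrix of norm less than one, or there is a flag of subspaces with a weighted product of volumes that no member of the set decreases. We then consider subsystems that are linear up to input and output injection, with a strongly connected graph of admissible switches. Some admissible signal yields input/output-to-state stability if and only if the unobservable subspace carries no such flag. We give a form of this condition with multiple Lyapunov-like functions, a version with strict linear constraints on switching frequencies, and a local exponential version for general $C^1$ subsystems. Under a Lie rank condition, and for dwell time intervals of positive length, the flag reduces to one subspace. Under a further eigenvalue condition, the test reduces to finding a cycle of negative trace.
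\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A switched system consists of a family of subsystems and a signal that decides which of them is active \cite{Liberzon}. We are concerned with input/output-to-state stability (IOSS), the nonlinear counterpart of detectability \cite{SW}. It bounds the state by the input and the output, up to a decaying transient.

Sufficient conditions for IOSS under average dwell time switching, together with state-norm estimators, are given in \cite{ML}. Kundu \cite{Kundu} prescribes the admissible switches and the minimum and maximum dwell times, and asks for a class of admissible signals that yields IOSS, if there is one. The answer in \cite{Kundu} is a sufficient condition, linear in the frequencies of activations and switches, with coefficients taken from multiple Lyapunov-like functions. As noted there, its failure does not rule out stabilizing signals. This paper asks what does rule them out.

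The question is difficult already for linear subsystems without outputs or restrictions. A stabilizing signal then exists if and only if a periodic one does \cite{SunGe}, and in discrete time one can search for it with linear matrix inequalities \cite{FGJ}. These facts do not describe the obstructions. Two obstructions are classical: an initial state that no signal drives to zero, and a volume that no subsystem decreases. The second can occur without the first \cite{SU}, so time-dependent switching is weaker than state-dependent switching.

In discrete time, the best rate under time-dependent switching is the lower spectral radius. It admits extremal lower certificates when the matrices preserve a cone \cite{GP} or are $1$-dominated \cite{BM}; see also \cite{GZ}. It equals the best state-dependent rate when the matrices preserve an embedded pair of cones \cite{JM}. For compact sets of invertible matrices, \cite{AGM} gives a dual formula whose unknown is a Lipschitz function on the cone of positive definite matrices.

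Our contribution is a complete, finite-dimensional list of obstructions. It consists of the \emph{weighted flags}, which are nested subspaces with weights on their volumes.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For an arbitrary set of real square matrices, if each weighted flag is contracted by some product, then one product contracts all vectors (Theorem \ref{t:matrix}). Hence the lower spectral radius is always certified exactly by one weighted flag (Corollary \ref{c:lsr}).
\item For a strongly connected graph of switches, and subsystems that are linear up to input and output injection, we obtain necessary and sufficient conditions for the existence of an admissible signal that yields IOSS (Theorem \ref{t:ioss}). Strict linear frequency constraints can be added (Theorem \ref{t:freq}). For general $C^1$ subsystems, the conditions of Theorem \ref{t:ioss} characterize local exponential IOSS (Corollary \ref{c:local}).
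\item If, moreover, the dwell time intervals have positive length and a Lie rank condition holds, then one subspace of a fixed dimension suffices. Under an additional eigenvalue condition, only the traces of the subsystems matter (Theorem \ref{t:single}).
\end{enumerate}
No subsystem is required to be stable. We know of no earlier result of the form (a) that holds without an invariant cone or a domination hypothesis.

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and the operator norm it induces, and $\norm{\cdot}_I$ for the essential supremum over an interval $I$. The singular values of an $r\times r$ matrix $M$ are $s_1(M)\ge\dots\ge s_r(M)$, and $\wedge^kM$ is its $k$-th exterior power. If a subspace $W$ has the orthonormal basis $e_1,\dots,e_k$, then $\vol(M|W)=\norm{Me_1\wedge\dots\wedge Me_k}$ is the factor by which $M$ changes $k$-dimensional volume on $W$. We set $0^0=1$.

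\section{Problem statement and preliminaries}
\label{s:prob}

Let $\P=\{1,\dots,N\}$ with $N\ge2$. Consider the switched system
\begin{equation}
\label{e:sw}
\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)),\qquad x(0)=x_0\in\R^d.
\end{equation}
Each $f_p$ is locally Lipschitz, each $h_p$ is continuous, and both vanish at the origin. The input $v$ is measurable and locally essentially bounded. Estimates on a solution are understood on its maximal interval of existence.

We are given a set $E(\P)$ of pairs $(p,q)$ with $p\ne q$, and numbers $0<\delta_p\le\Delta_p<\infty$. A right-continuous, piecewise constant signal $\sigma:[0,\infty[\,\to\P$ with switching instants $0=\tau_0<\tau_1<\cdots$ is \emph{admissible} if
\[
(\sigma(\tau_i),\sigma(\tau_{i+1}))\in E(\P),\qquad \tau_{i+1}-\tau_i\in[\delta_{\sigma(\tau_i)},\Delta_{\sigma(\tau_i)}],\qquad i=0,1,\dots
\]

\begin{defn}
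System \eqref{e:sw} is \emph{IOSS} under $\sigma$ if there are $\alpha,\chi_1,\chi_2\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that every solution satisfies
\[
\alpha(\norm{x(t)})\le\beta(\norm{x_0},t)+\chi_1(\norm v_{[0,t]})+\chi_2(\norm y_{[0,t]}).
\]
It is \emph{locally exponentially IOSS} under $\sigma$ if there are $c,\kappa,\eta>0$ such that
\[
\norm{x(t)}\le c\bigl(e^{-\kappa t}\norm{x_0}+\norm v_{[0,t]}+\norm y_{[0,t]}\bigr)
\quad\text{whenever}\quad \norm x_{[0,t]},\norm v_{[0,t]}\le\eta .
\]
\end{defn}

\begin{prob}
\label{p:main}
Find a necessary and sufficient condition for \eqref{e:sw} to be IOSS under some admissible signal. When it holds, identify a class of such signals.
\end{prob}

\begin{assump}
\label{a:graph}
The directed graph $(\P,E(\P))$ is strongly connected.
\end{assump}

\begin{assump}
\label{a:inj}
There are matrices $A_p$, $C_p$ and functions $\gamma_1,\gamma_2\in\mathcal K_\infty$ such that, for all $p$, $x$ and $v$,
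\[
h_p(x)=C_px,\qquad \norm{f_p(x,v)-A_px}\le\gamma_1(\norm v)+\gamma_2(\norm{C_px}).
\]
\end{assump}

Assumption \ref{a:inj} is what we mean by linear up to input and output injection. It covers linear subsystems, Lur'e subsystems whose nonlinearity depends on the measured output, and the numerical example of \cite{Kundu}. Our conditions involve only the linear part
\begin{equation}
\label{e:lin}
\dot x=A_{\sigma(t)}x,\qquad y=C_{\sigma(t)}x.
\end{equation}

A \emph{step} is a triple $(p,t,q)$ with $(p,q)\in E(\P)$ and $t\in[\delta_p,\Delta_p]$. A \emph{path} $g$ is a sequence of steps $(p_i,t_i,p_{i+1})$, $i=0,\dots,n-1$. Its transition matrix is
\[
\Phi(g)=e^{t_{n-1}A_{p_{n-1}}}\cdots e^{t_0A_{p_0}}.
\]
A \emph{loop} is a path with $n\ge1$ and $p_0=p_n=1$. We write $g'g$ for $g$ followed by $g'$.

Let $\T(g)$ be the duration of $g$, let $\T_p(g)$ be the time it spends on subsystem $p$, and let $\Nsw_{pq}(g)$ be its number of steps from $p$ to $q$. We collect the last two in the vector
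\[
\nu(g)=\bigl((\T_p(g))_p,(\Nsw_{pq}(g))_{(p,q)}\bigr)\in\R^{\P}\times\R^{E(\P)}.
\]
The corresponding vector for a signal $\sigma$ on $[0,t]$ is $\nu_\sigma(t)$.

Let $U_p$ be the subspace of initial states for which \eqref{e:lin} has zero output under every admissible signal with $\sigma(0)=p$. Every step satisfies $e^{tA_p}U_p\subseteq U_q$. By Assumption \ref{a:graph}, the $U_p$ therefore have a common dimension $r$, and $e^{tA_p}U_p=U_q$. We call $U=U_1$ the \emph{unobservable subspace}. For a loop $g$ we put
\[
M(g)=\Phi(g)|_U:U\to U,
\]
with $\norm{M(g)}=0$ if $r=0$. Without outputs, $U=\R^d$.

If $\delta_p<\Delta_p$ for all $p$, the identity $e^{tA_p}U_p=U_q$ extends to all real $t$ by analyticity. All the $U_p$ then equal the largest subspace of $\bigcap_q\ker C_q$ that is invariant under every $A_q$.

\begin{defn}
A \emph{weighted flag} in an $r$-dimensional subspace $W$ is a pair $\xi=(F,w)$. Here $F=(F_1\subset\dots\subset F_r=W)$ is a flag of subspaces with $\dim F_k=k$, and the weights $w_k\ge0$ satisfy $\sum_{k=1}^r kw_k=1$. For a linear map $M$ defined on $W$, set
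\[
J(M,\xi)=\prod_{k=1}^r\vol(M|F_k)^{w_k}.
\]
We say that $M$ \emph{contracts} $\xi$ if $J(M,\xi)<1$. The compact set of weighted flags in $W$ is $\X(W)$. It is empty if $r=0$.
\end{defn}

The choice $w_1=1$ measures the growth of one vector, and $w_r=1/r$ measures the growth of the full volume. For injective $M$ put $M\xi=(MF,w)$. The definition gives
\begin{equation}
\label{e:J}
\begin{gathered}
J(M,\xi)\le\norm{M|_W},\qquad J(cM,\xi)=cJ(M,\xi)\quad(c>0),\\
J(M'M,\xi)=J(M',M\xi)\,J(M,\xi)\quad(M\text{ injective}).
\end{gathered}
\end{equation}

\section{Main results}
\label{s:main}

All proofs are in Section \ref{s:proofs}. We begin with a statement about matrices. For $\eps>0$ and an $r\times r$ matrix $G$, let
\[
\Psi_\eps(G)=\sum_{i=1}^r s_i(G)^\eps .
\]

\begin{theorem}
\label{t:matrix}
Let $\M$ be a nonempty set of real $r\times r$ matrices, $r\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
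\item Suppose that each weighted flag in $\R^r$ is contracted by some member of $\M$. Then there is $\eps_0\in\,]0,1[$ such that, for every $\eps\in\,]0,\eps_0]$ and every $r\times r$ matrix $G\neq0$, some $M\in\M$ satisfies
\[
\Psi_\eps(MG)<(1-\eps^2)\Psi_\eps(G).
\]
\item Suppose that $\M$ is closed under multiplication. Then exactly one of the following holds:
\begin{itemize}
\item $\norm M<1$ for some $M\in\M$;
\item there is $\xi\in\X(\R^r)$ with $J(M,\xi)\ge1$ for all $M\in\M$.
\end{itemize}
\end{enumerate}
\end{theorem}

The set $\M$ may be unbounded or reducible, and may contain singular matrices. Recall that the lower spectral radius of a set $\mathcal A$ of matrices is
\[
\check\rho(\mathcal A)=\inf\bigl\{\norm{M_n\cdots M_1}^{1/n}: n\ge1,\ M_i\in\mathcal A\bigr\}.
\]

\begin{corollary}
\label{c:lsr}
For every nonempty set $\mathcal A$ of real $r\times r$ matrices,
\[
\check\rho(\mathcal A)=\max_{\xi\in\X(\R^r)}\ \inf\bigl\{J(M_n\cdots M_1,\xi)^{1/n}: n\ge1,\ M_i\in\mathcal A\bigr\}.
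\]
\end{corollary}

\begin{remark}
The content of these results is an exchange of quantifiers. A signal that may depend on the weighted flag can be replaced by one signal that serves all initial states. With vectors in place of weighted flags the exchange is false \cite{SU}. With the whole transition matrix as the state it is trivial. The advantage of weighted flags is that the weights stay constant, the flag moves on a compact homogeneous space, and $\ln J$ is additive along paths and linear in the weights. Theorem \ref{t:single} rests on these properties.
\end{remark}

\begin{remark}
Theorem \ref{t:matrix} is a noncommutative relative of Blackwell's approachability theorem \cite{Blackwell}. The function $\Psi_\eps$ is the multiplicative weights potential \cite{AHK}, applied to the logarithms of the singular values. Obtaining a boundary functional as a limit along nearly extremal points is familiar from nonexpansive maps \cite{Karlsson}. Weighted flags play a comparable role in the Hilbert--Mumford criterion for reductive groups \cite{Kempf}.
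\end{remark}

We now turn to Problem \ref{p:main}. Our class of signals is modelled on the activation time condition of \cite{ML}, with a loop in the role of a stable subsystem.

\begin{defn}
For a loop $g$ and numbers $\theta>0$, $T_0\ge0$, let $\Sw(g,\theta,T_0)$ be the set of admissible signals $\sigma$ with the following property. One can mark disjoint time intervals, on each of which $\sigma$ runs through $g$, so that the unmarked time in every interval $]s,t]$ is at most $T_0+\theta(t-s)$.
\end{defn}

This set always contains the periodic repetition of $g$.

\begin{theorem}
\label{t:ioss}
Under Assumptions \ref{a:graph} and \ref{a:inj}, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item System \eqref{e:sw} is IOSS under some admissible signal.
\item For each $\xi\in\X(U)$ there is a loop $g$ with $J(M(g),\xi)<1$.
\item There are continuous functions $V_p:\X(U_p)\to\,]0,\infty[$ and $\mu\in\,]0,1[$ such that, for each $p\in\P$ and $\xi\in\X(U_p)$, some step $(p,t,q)$ satisfies
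\[
J(e^{tA_p},\xi)\,V_q(e^{tA_p}\xi)\le\mu V_p(\xi).
\]
\item There are a loop $g_*$ and $\theta,\kappa>0$ with the following property. For each $T_0\ge0$ there is $c>0$ such that all solutions of \eqref{e:sw}, under all $\sigma\in\Sw(g_*,\theta,T_0)$, satisfy
\[
\norm{x(t)}\le ce^{-\kappa t}\norm{x_0}+c\,z(t),
\]
where $\dot z=-\kappa z+\gamma_1(\norm v)+\gamma_2(\norm y)+\norm y$ and $z(0)=0$.
\end{enumerate}
\end{theorem}

Thus the absence of a stabilizing signal is always witnessed by one weighted flag of unobservable states. Condition (iii) shows that multiple Lyapunov-like functions give an exact test once they are defined on weighted flags. Condition (iv) gives IOSS uniformly over a class of signals, with a state-norm estimator $z$ that does not use $\sigma$.

\begin{remark}
Theorem \ref{t:matrix}(a) is also a design rule. If (ii) holds and $r\ge1$, then by compactness a finite list of loops suffices to contract all weighted flags. Start from $G=I$, and repeatedly replace $G$ by $M(g)G$, where $g$ minimizes $\Psi_\eps(M(g)G)$ over the list. For small $\eps$, this produces a loop with $\norm{M(g)}<1$ in at most $1+\eps^{-2}\ln r$ rounds. Lemma \ref{l:est} below turns that loop into $g_*$.
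\end{remark}

\begin{corollary}
\label{c:local}
Let Assumption \ref{a:graph} hold. In place of Assumption \ref{a:inj}, let $f_p$ and $h_p$ be $C^1$, and put $A_p=\frac{\partial f_p}{\partial x}(0,0)$ and $C_p=\frac{\partial h_p}{\partial x}(0)$. Then conditions \textup{(ii)} and \textup{(iii)} are each equivalent to local exponential IOSS of \eqref{e:sw} under some admissible signal.
\end{corollary}

Next we constrain the frequencies. Let $\Oc\subseteq\R^\P\times\R^{E(\P)}$ be an open convex cone, possibly the whole space. Strict upper and lower bounds on the frequencies of activations and switches considered in \cite{Kundu} define such a cone. We say that $\sigma$ has \emph{frequencies in} $\Oc$ if $\nu_\sigma(t)/t$ converges to a point of $\Oc$.

\begin{theorem}
\label{t:freq}
Let Assumptions \ref{a:graph} and \ref{a:inj} hold. Let $\Oc$ be an open convex cone that contains $\nu(g)$ for some loop $g$. Then exactly one of the following holds.
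\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=*]
\item System \eqref{e:sw} is IOSS under an admissible signal with frequencies in $\Oc$.
\item There are $\xi\in\X(U)$ and scalars $\lambda_p\in\R$, $\mu_{pq}>0$ such that the linear function
\[
L(\nu)=-\sum_{p\in\P}\lambda_p\T_p+\sum_{(p,q)\in E(\P)}\Nsw_{pq}\ln\mu_{pq}
\]
is nonnegative on $\Oc$, and
\begin{equation}
\label{e:cert}
J(M(g),\xi)\ge e^{L(\nu(g))}\qquad\text{for every loop }g.
\end{equation}
\end{enumerate}
In case \textup{(A)} the signal can be chosen periodic.
\end{theorem}

Expressions of the form $e^{L(\nu)}$ appear in \cite{Kundu} as upper bounds on Lyapunov-like functions. Theorem \ref{t:freq} says that the same expressions, used as lower bounds on weighted volumes, detect every case in which the task is impossible.

The flag simplifies when the dwell times can be varied.

\begin{assump}
\label{a:rank}
We have $\delta_p<\Delta_p$ for all $p$, and $r\ge2$. The traceless parts of the maps $A_p|_U$ generate the Lie algebra $\mathfrak{sl}(U)$.
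\end{assump}

Call $k\in\{1,\dots,r-1\}$ a \emph{rotation index} if some loop $g$ that visits every subsystem has the following property. When the eigenvalues of $M(g)$ are listed by nonincreasing modulus, those in positions $k$ and $k+1$ form a non-real conjugate pair, and no other eigenvalue has their modulus.

\begin{theorem}
\label{t:single}
Let Assumptions \ref{a:graph}--\ref{a:rank} hold. There is an integer $\ell\in\{1,\dots,r\}$, determined by the maps $A_p|_U$, the graph and the dwell time intervals, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If \eqref{e:cert} holds for some weighted flag and some linear function $L$, then there is an $\ell$-dimensional subspace $W\subseteq U$ with
\[
\vol(M(g)|W)^{1/\ell}\ge e^{L(\nu(g))}\qquad\text{for every loop }g.
\]
In particular, \eqref{e:sw} is IOSS under some admissible signal if and only if each $\ell$-dimensional subspace of $U$ has its volume decreased by some loop.
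\item The integer $\ell$ is not a rotation index. Hence $\ell=r$ if $1,\dots,r-1$ are all rotation indices.
\item Let $\ell=r$, and let $\Oc$ be as in Theorem \ref{t:freq}. Then \textup{(A)} holds if and only if some loop $g$ satisfies
\begin{equation}
\label{e:trace}
\nu(g)\in\Oc\qquad\text{and}\qquad\sum_{p\in\P}\T_p(g)\tr(A_p|_U)<0.
\end{equation}
Without frequency constraints, this means that $(\P,E(\P))$ has a directed cycle of negative weight, where vertex $p$ has weight $\min\{\delta_p\tr(A_p|_U),\Delta_p\tr(A_p|_U)\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The geometry used for Theorem \ref{t:single} is that of invariant control sets and flag types, due to San Martin and Tonelli \cite{SM,SMT}. See \cite{CCSV} for its relation to cones in exterior powers and to controllability. We reprove the facts that we need. What is new is their combination with the certificate \eqref{e:cert}.

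Bochi and Morris \cite{BM} showed that the limit inferior of $\check\rho$, under perturbations of a compact set of invertible matrices, is computed in one exterior power. Theorem \ref{t:single} concerns the given matrices, without perturbation. We do not claim that $\ell$ is their index of domination.
\end{remark}

The next two examples have no inputs or outputs. In both, every nonzero subspace has its volume decreased by some loop, and yet no admissible signal is stabilizing. So Theorems \ref{t:matrix} and \ref{t:ioss} need flags with several positive weights, and Theorem \ref{t:single} needs both the rank condition and $\delta_p<\Delta_p$.

\begin{example}
Let $d=3$ and $N=4$. Allow only the switches to and from subsystem $1$, with all dwell times in $[1,2]$. Let
\[
A_1=2\pi\begin{pmatrix}0&-1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad A_2=\diag(1,-1,0),\qquad A_3=-A_4=\diag(2,2,-1).
\]
Every loop has $M(g)=\diag(e^{2s}B,e^{-s})$ with $s\in\R$ and $B\in SL_2(\R)$. Take $F_1=\R e_3$ and $w=(\frac12,0,\frac16)$. Then $J(M(g),\xi)=e^{-s/2}e^{3s/6}=1$, so there is no stabilizing signal.

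Since $e^{A_1}=I$, there is a loop with $B=I$ and $s=-1$. It decreases all areas and the volume. To shorten a vector, rotate its first two coordinates onto the $x_2$-axis, visit subsystem $2$ many times, and visit subsystem $3$ once.
\end{example}

\begin{example}
Let $\Gamma\subset SL_2(\R)$ be a torsion-free cocompact lattice. It is a surface group, so it has a nonzero homomorphism $\varphi:\Gamma\to\R$. By the \v{S}varc--Milnor lemma we can scale $\varphi$ so that $|\varphi(\gamma)|\le\frac12\ln\norm\gamma$ for all $\gamma\in\Gamma$. All matrices $e^{\varphi(\gamma)}\gamma$ then have norm at least $1$, and some have determinant less than $1$.

Given a unit vector $x$, choose $B_n\in SL_2(\R)$ with $\norm{B_n}=n$ and $\norm{B_nx}=1/n$. Write $B_n=K_n\gamma_n$, with $K_n$ in a fixed compact subset of $SL_2(\R)$ and $\gamma_n\in\Gamma$. Then $\norm{e^{\varphi(\gamma_n)}\gamma_nx}=O(n^{-1/2})$, so every line is contracted as well.

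To obtain a switched system, take $A_1=0$. For each $\gamma\ne I$ in a finite symmetric generating set, add a subsystem with $e^{A_p}=\pm e^{\varphi(\gamma)}\gamma$; this is possible because $\gamma$ is hyperbolic. Allow only the switches to and from subsystem $1$, and fix all dwell times at $1$. The rank condition holds because $\Gamma$ is not solvable.
\end{example}

\section{Numerical example}
\label{s:numex}

Let $\P=\{1,2\}$ and $E(\P)=\{(1,2),(2,1)\}$, with both dwell times in $[1,2]$. For a parameter $a>0$, take
\begin{gather*}
f_p(x,v)=A_px+(\sin x_3,\ x_3^2,\ v)^\top,\qquad h_p(x)=x_3,\\
A_1=\begin{pmatrix}1&0&0\\0&-3&0\\0&0&1\end{pmatrix},\qquad
A_2=\begin{pmatrix}a&-1&0\\1&a&0\\0&0&1\end{pmatrix}.
\end{gather*}
Assumptions \ref{a:graph}--\ref{a:rank} hold with $U=\{x_3=0\}$. The two-step loop that spends time $\pi/2$ on subsystem $2$ has $\tr M(g)=0$ and $\det M(g)>0$. Hence $1$ is a rotation index and $\ell=2$.

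The traces on $U$ are $-2$ and $2a$, so the vertex weights are $-4$ and $2a$. By Theorem \ref{t:single}, some admissible signal yields IOSS if and only if $a<2$. Under the additional constraint $\T_1<\T_2$, condition \eqref{e:trace} gives the threshold $a<1$.

\begin{remark}
Neither subsystem is IOSS. The Lyapunov-like functions of \cite{Kundu} therefore have $\lambda_1,\lambda_2<0$, and their comparison constants satisfy $\mu_{12}\mu_{21}\ge1$. The bound they provide cannot decay. Averaging also fails for $a\ge1$. Indeed, if $s\ge0$ and $(A_1+sA_2)|_U$ has negative trace, then $as<1$, and its determinant $(as)^2-2as-3+s^2$ is negative.
\end{remark}

Here is an explicit stabilizing signal for $a<2$. Let $R_t$ denote the rotation by the angle $t$. The loop with dwell times $(2,1)$ has $M(g)=e^{a-2}H$, where $H=R_1\diag(e^4,e^{-4})$. The eigenvalues of $H$ are $\varrho^{\pm1}$ with $\varrho\approx29.5$, so repeating this loop is destabilizing for every $a>0$.

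The rotation $R_\psi$ maps the expanding eigenline of $H$ to the contracting one, where
\[
\tan\psi=\frac{\sqrt{\cos^2(1)\cosh^2(4)-1}}{\sin(1)\cosh(4)},\qquad \psi\approx0.570 .
\]
Repeat the loop $n$ times, and lengthen the last dwell time to $1+\psi$. The resulting matrix is $e^{n(a-2)+a\psi}R_\psi H^n$. In the eigenbasis of $H$ one finds $\tr(R_\psi H^n)=2\varrho^{-n}\cos\psi$, so $R_\psi H^n$ has eigenvalues of modulus one. The new loop is thus stabilizing whenever $n>a\psi/(2-a)$. For $a=1.9$ and $n=11$ its spectral radius is about $0.983$. This loop requires very accurate timing when $n$ is large.

\section{Concluding remarks}
\label{s:concl}

Weighted flags account for every failure of time-dependent switching to stabilize a family of matrices. Under Assumptions \ref{a:graph} and \ref{a:inj}, they give an exact answer to Problem \ref{p:main}, with or without strict linear frequency constraints.

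Two limitations remain. For general nonlinear subsystems our answer is only local and exponential. Also, we do not provide a general decision procedure; in discrete time, the lower spectral radius of general integer matrices is not computable \cite{TB}. It would be useful to know whether the integer $\ell$ of Theorem \ref{t:single} can be computed for almost every family.

\section{Proofs of the main results}
\label{s:proofs}

\subsection{Proofs of Theorem \ref{t:matrix} and Corollary \ref{c:lsr}}

Suppose that the conclusion of (a) fails. Then there are a sequence $\eps\to0$ and matrices $G_\eps\ne0$ such that
\begin{equation}
\label{e:near}
\Psi_\eps(MG_\eps)\ge(1-\eps^2)\Psi_\eps(G_\eps)\qquad\text{for all }M\in\M.
\end{equation}
In particular $0\notin\M$. We construct a weighted flag that no member of $\M$ contracts.

Take singular value decompositions $G_\eps=\sum_is_i(G_\eps)\,e_i^\eps(\tilde e_i^{\,\eps})^\top$, and put
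\[
u_i^\eps=\frac{s_i(G_\eps)^\eps}{\Psi_\eps(G_\eps)}.
\]
After passing to a subsequence, $u_i^\eps\to u_i$ and $e_i^\eps\to e_i$. Here $u_1\ge\dots\ge u_r\ge0$, $\sum_iu_i=1$, and the $e_i$ are orthonormal. With $u_{r+1}=0$, define
\[
F_k=\operatorname{span}(e_1,\dots,e_k),\qquad w_k=u_k-u_{k+1}.
\]
Since $\sum_kkw_k=\sum_iu_i=1$, the pair $\xi=(F,w)$ is a weighted flag. Let $m$ be the number of positive $u_i$. For small $\eps$ we have $s_i(G_\eps)>0$ for all $i\le m$.

Fix $M\in\M$. For every $i$ we have $s_i(MG_\eps)\le\norm M s_i(G_\eps)$. Along a further subsequence, which does not change $\xi$, the ratios
\[
b_i^\eps=\frac{s_i(MG_\eps)}{s_i(G_\eps)},\qquad i\le m,
\]
therefore converge to limits $b_i\in[0,\norm M]$.

Let $\eta>0$. Divide \eqref{e:near} by $\Psi_\eps(G_\eps)$, subtract $1=\sum_iu_i^\eps$, and divide by $\eps$. For small $\eps$ this gives
\[
-\eps\le\sum_{i\le m}u_i^\eps\,\frac{(b_i+\eta)^\eps-1}{\eps}+\sum_{i>m}u_i^\eps\,\frac{\norm M^\eps-1}{\eps}.
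\]
Letting $\eps\to0$, we obtain $\sum_{i\le m}u_i\ln(b_i+\eta)\ge0$. Now let $\eta\to0$ and use $u_i=w_i+\dots+w_m$. This yields
\begin{equation}
\label{e:abel}
1\le\prod_{i\le m}b_i^{u_i}=\prod_{k\le m}(b_1\cdots b_k)^{w_k}.
\end{equation}

It remains to identify the factors with $w_k>0$. For such $k$,
\[
b_1^\eps\cdots b_k^\eps=\frac{\norm{(\wedge^kM)(\wedge^kG_\eps)}}{\norm{\wedge^kG_\eps}}.
\]
The operator $\wedge^kG_\eps/\norm{\wedge^kG_\eps}$ differs from the rank-one operator
\[
(e_1^\eps\wedge\dots\wedge e_k^\eps)(\tilde e_1^{\,\eps}\wedge\dots\wedge\tilde e_k^{\,\eps})^\top
\]
by an operator of norm $s_{k+1}(G_\eps)/s_k(G_\eps)$, where $s_{r+1}=0$. The $\eps$-th power of this ratio tends to $u_{k+1}/u_k<1$, so the ratio itself tends to $0$. Consequently
\[
b_1\cdots b_k=\norm{Me_1\wedge\dots\wedge Me_k}=\vol(M|F_k).
\]
Since $w_k=0$ for $k>m$, inequality \eqref{e:abel} reads $J(M,\xi)\ge1$. As $M\in\M$ was arbitrary, (a) follows.

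The two cases in (b) exclude each other by \eqref{e:J}. If the second fails, apply (a) repeatedly, starting from $G=I$. After finitely many rounds we reach $G\in\M$ with $\Psi_\eps(G)<1$, and hence $\norm G<1$. This proves (b).

In Corollary \ref{c:lsr}, the inner infimum is at most $\check\rho(\mathcal A)$ for every $\xi$, by \eqref{e:J}. This settles the case $\check\rho(\mathcal A)=0$. Otherwise, all products of members of $\mathcal A/\check\rho(\mathcal A)$ have norm at least $1$, and (b) provides a weighted flag that attains equality. \qed

\subsection{Proofs of Theorem \ref{t:ioss} and Corollary \ref{c:local}}

The next two lemmas concern the matrices $A_p$, $C_p$ and use only Assumption \ref{a:graph}. They adapt standard arguments for switched linear systems \cite{SunGe} to restricted switching.

\begin{lemma}
\label{l:close}
Let $\sigma$ be admissible, and suppose that all solutions of \eqref{e:lin} starting in $U_{\sigma(0)}$ tend to $0$. Then there are loops $g_n$ such that $\norm{M(g_n)}\to0$ and $\nu(g_n)-\nu_\sigma(\tau_n)$ is bounded.
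\end{lemma}

\begin{proof}
For each $p$, fix one path from $1$ to $p$ and one from $p$ to $1$. Let $g_n$ follow the fixed path to $\sigma(0)$, then $\sigma$ up to time $\tau_n$, and then the fixed path back to $1$. The first part maps $U$ onto $U_{\sigma(0)}$. On that subspace the norm of the second part tends to $0$. The third part ranges over a finite set.
\end{proof}

\begin{lemma}
\label{l:est}
There is a loop $g_0$ with the following property. Let $g$ be a loop with $\norm{M(g)}<1$, and let $g_*=g^kg_0$ with $k$ large enough. Then there are $\theta,\kappa>0$, and for each $T_0\ge0$ a constant $c$, such that
\begin{equation}
\label{e:est}
\norm{x(t)}\le ce^{-\kappa t}\norm{x(0)}+c\int_0^te^{-\kappa(t-s)}\omega(s)\,ds
\end{equation}
for all $\sigma\in\Sw(g_*,\theta,T_0)$ and all absolutely continuous $x:[0,t]\to\R^d$. Here $\omega=\norm{\dot x-A_\sigma x}+\norm{C_\sigma x}$.
\end{lemma}

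\begin{proof}
For a loop $g'$, let $Z(g')$ be the subspace of initial states for which \eqref{e:lin} has zero output along $g'$. Every path starting at $1$ extends to a loop, so $U=\bigcap_{g'}Z(g')$. Choose $g_0$ with $\dim Z(g_0)$ minimal. For every loop $g'$,
\[
Z(g'g_0)=Z(g_0)\cap\Phi(g_0)^{-1}Z(g'),
\]
and by minimality this equals $Z(g_0)$. Hence $\Phi(g_0)Z(g_0)\subseteq U\subseteq Z(g_0)$. Comparing dimensions gives $Z(g_0)=U$.

For large $k$ we thus have $Z(g_*)=U$ and $\norm{M(g_*)}\le\frac12$. Put $T_*=\T(g_*)$. The integral of the norm of the output along $g_*$ is a seminorm on initial states, with kernel $U$. Split the initial state along $U\oplus U^\perp$. We find that every solution $\bar x$ of \eqref{e:lin} along $g_*$ satisfies
\[
\norm{\bar x(T_*)}\le\tfrac12\norm{\bar x(0)}+c_0\int_0^{T_*}\norm{C_\sigma\bar x},
\]
with $c_0$ independent of $\bar x$.

Let $K=\max_p\norm{A_p}$. On a marked interval $[s,s+T_*]$, the function $x$ differs from the solution of \eqref{e:lin} starting at $x(s)$ by at most $e^{KT_*}\int_s^{s+T_*}\omega$. So, for a constant $c_1$,
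\[
\norm{x(s+T_*)}\le\tfrac12\norm{x(s)}+c_1\int_s^{s+T_*}\omega .
\]
Use this bound on the marked intervals contained in $[0,t]$, and use $\frac{d}{dt}\norm x\le K\norm x+\omega$ on the rest of $[0,t]$.

The part of $[s,t]$ that is not covered by marked intervals contained in $[s,t]$ has length at most $\theta(t-s)+T_0+2T_*$. Put $\kappa_0=(\ln2)/T_*$, and choose $\theta>0$ with $\kappa=\kappa_0-\theta(\kappa_0+K)>0$. The factors accumulated between $s$ and $t$ then have product at most
\[
e^{(\kappa_0+K)(T_0+2T_*)}\,e^{-\kappa(t-s)}.
\]
This gives \eqref{e:est}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ioss}]
By Theorem \ref{t:matrix}(b), condition (ii) is equivalent to
\begin{equation}
\label{e:star}
\norm{M(g)}<1\quad\text{for some loop }g.
\end{equation}
If $r=0$, then (ii), (iii) and \eqref{e:star} hold trivially.

(i)$\Rightarrow$\eqref{e:star}. Let $\sigma$ yield IOSS, and let $x_0\in U_{\sigma(0)}$. The solution of \eqref{e:lin} from $x_0$ has zero output. By Assumption \ref{a:inj} it also solves \eqref{e:sw} with $v=0$, so it tends to $0$. Apply Lemma \ref{l:close}.

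\eqref{e:star}$\Rightarrow$(iv). Along solutions of \eqref{e:sw} we have $\omega\le\gamma_1(\norm v)+\gamma_2(\norm y)+\norm y$. Apply Lemma \ref{l:est}.

(iv)$\Rightarrow$(i). The class $\Sw(g_*,\theta,T_0)$ is nonempty, and
\[
\kappa z(t)\le\gamma_1(\norm v_{[0,t]})+\gamma_2(\norm y_{[0,t]})+\norm y_{[0,t]}.
\]

(iii)$\Rightarrow$(ii). Starting from $\xi\in\X(U)$, take $n$ steps provided by (iii), and then a fixed path back to $1$. The $V_p$ are bounded above and bounded away from zero. By \eqref{e:J}, the resulting loop has $J(M(g),\xi)=O(\mu^n)$, which is less than $1$ for large $n$.

\eqref{e:star}$\Rightarrow$(iii). For $\xi\in\X(U_p)$, let $Q_j(p,\xi)$ be the minimum of $J(\Phi(g'),\xi)$ over all paths $g'$ of $j$ steps starting at $p$, with $Q_0=1$. These functions are positive and continuous, because the dwell time intervals are compact. By \eqref{e:J},
\[
Q_{j+1}(p,\xi)=\min_{(p,t,q)}J(e^{tA_p},\xi)\,Q_j(q,e^{tA_p}\xi).
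\]
Moving to subsystem $1$ and then repeating the loop in \eqref{e:star} shows that $Q_n\to0$ uniformly. Choose $n$ with $Q_n\le\frac12$, and set
\[
\mu=2^{-1/n},\qquad V_p(\xi)=\min_{0\le j<n}\mu^{-j}Q_j(p,\xi).
\]
Since $\mu^{-n}Q_n\le Q_0$, we get
\[
\min_{(p,t,q)}J(e^{tA_p},\xi)\,V_q(e^{tA_p}\xi)=\mu\min_{1\le j\le n}\mu^{-j}Q_j(p,\xi)\le\mu V_p(\xi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:local}]
The equivalence of (ii), (iii) and \eqref{e:star} did not use Assumption \ref{a:inj}.

Let $\sigma$ yield local exponential IOSS. Fix $t$, and let $\bar x$ solve \eqref{e:lin} with $\bar x(0)\in U_{\sigma(0)}$. Consider the solution of \eqref{e:sw} with $v=0$ and $x_0=s\bar x(0)$. As $s\downarrow0$, it equals $s\bar x+o(s)$ and has output $o(s)$, uniformly on $[0,t]$. Dividing the IOSS estimate by $s$ gives $\norm{\bar x(t)}\le ce^{-\kappa t}\norm{\bar x(0)}$ in the limit. Lemma \ref{l:close} yields \eqref{e:star}.

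Conversely, \eqref{e:star} gives \eqref{e:est} for a periodic admissible signal. Since the subsystems are $C^1$, there are $\eta,c_2>0$ such that
\[
\omega\le\frac{\kappa}{2c}\norm x+c_2(\norm v+\norm y)\qquad\text{whenever }\norm x,\norm v\le\eta .
\]
Gronwall's inequality, applied to $e^{\kappa t}\norm{x(t)}$, gives local exponential IOSS with rate $\kappa/2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:freq}}

We first show that (A) is equivalent to
\begin{equation}
\label{e:starO}
\nu(g)\in\Oc\quad\text{and}\quad\norm{M(g)}<1\qquad\text{for some loop }g.
\end{equation}
If (A) holds, Lemma \ref{l:close} applies as in the previous proof. Since $\Oc$ is an open cone, the loops $g_n$ satisfy \eqref{e:starO} for large $n$. If \eqref{e:starO} holds, then $\nu(g^kg_0)=k\nu(g)+\nu(g_0)\in\Oc$ for large $k$. By Lemma \ref{l:est}, the periodic repetition of $g^kg_0$ gives (A).

Condition (B) contradicts \eqref{e:starO}, by \eqref{e:J}. It remains to derive (B) when \eqref{e:starO} fails. In that case $r\ge1$, because $\Oc$ contains some $\nu(g)$. The set
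\[
D=\{(\nu(g),s): g\text{ a loop},\ s\ge\ln\norm{M(g)}\}
\]
is closed under addition. It is disjoint from the open convex cone $\Oc'=\Oc\times\,]-\infty,0[$.

The convex hull of $D$ is also disjoint from $\Oc'$. Otherwise, a combination of points of $D$ with positive rational coefficients would lie in $\Oc'$. Clearing denominators would give a point of $D\cap\Oc'$.

Hence there is a linear function $(\nu,s)\mapsto bs-L(\nu)$ that is nonnegative on $D$ and negative on $\Oc'$. Letting $s\to+\infty$ in $D$ shows that $b\ge0$. If $b=0$, a loop with $\nu(g)\in\Oc$ would give both $L(\nu(g))\le0$ and $L(\nu(g))>0$. So we may take $b=1$.

Letting $s\uparrow0$ in $\Oc'$ shows that $L\ge0$ on $\Oc$. The maps $e^{-L(\nu(g))}M(g)$ form a multiplicatively closed set, and all have norm at least $1$. Theorem \ref{t:matrix}(b) gives \eqref{e:cert}. Finally, every linear function $L$ has the form stated in (B). \qed

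\subsection{Proof of Theorem \ref{t:single}}

Let $\bar A_p$ be the traceless part of $A_p|_U$, and put $\bar M(g)=(\det M(g))^{-1/r}M(g)$. These maps form a semigroup $S\subseteq SL(U)$. It acts on the compact connected manifold $\mathbb F$ of flags in $U$.

Let $\Omega_\tau$ be the interior in $SL(U)$ of $\{\bar M(g):\T(g)\le\tau\}$, and let $\Omega=\bigcup_\tau\Omega_\tau$. Then $\Omega$ is open and $S\Omega\subseteq\Omega\subseteq S$. Since $SL(U)$ acts transitively on $\mathbb F$, the sets $\Omega_\tau F$ and $\Omega_\tau^{-1}F$ are open for every flag $F$.

\emph{Step 1. If a loop $g$ visits every subsystem, then $\bar M(g)^j\in\cl\Omega$ for all large $j$.}
We use a standard consequence of the rank condition \cite[Chapter 3]{Jurdjevic}. There are indices $q_1,\dots,q_n$ such that the map
\[
\R^n\to SL(U),\qquad(t_1,\dots,t_n)\mapsto e^{t_n\bar A_{q_n}}\cdots e^{t_1\bar A_{q_1}}
\]
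has surjective differential at some point.

For $j\ge n$, the sequence of subsystems in $g^j$ contains $q_1,\dots,q_n$ as a subsequence. Regard the product along $g^j$ as an analytic function of all its dwell times, ranging over all real values. Setting the extra times to zero shows that its differential is surjective at some point. By analyticity it is surjective on a dense open set. As $\delta_p<\Delta_p$, the dwell times of $g^j$ are a limit of points of this set that are interior to the admissible box. Their images lie in $\Omega$, which proves the claim. In particular $\Omega\ne\emptyset$.

\emph{Step 2. The closed $S$-invariant set $\Cc=\bigcap_{F\in\mathbb F}\cl(SF)$ is nonempty} (cf.\ \cite{SM}).
The open set $\Omega$ contains a map with simple eigenvalues whose arguments are rational multiples of $\pi$. A power of it lies in $\Omega$ and is diagonalizable with positive eigenvalues. After a perturbation within $\Omega$, these eigenvalues are distinct. The resulting map has an attracting fixed flag with a dense basin. Every orbit $SF$ contains the open set $\Omega F$, and so meets this basin. The attracting flag therefore belongs to $\Cc$.

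\emph{Step 3. Reachability.}
The set $\Dc=\Omega\Cc$ is nonempty, open, $S$-invariant and contained in $\Cc$. It has the following property.
\begin{itemize}
\item[(R)] For each $F'\in\Dc$ there is $\tau'$ such that every flag is mapped to $F'$ by some loop of duration at most $\tau'$.
\end{itemize}
Indeed, for some $\tau$ the open set $\Omega_\tau^{-1}F'$ meets $\Cc$. By the definition of $\Cc$, the open sets $\bar M(g)^{-1}\Omega_\tau^{-1}F'$ then cover $\mathbb F$. A finite subcover gives (R).

\emph{Step 4. Definition of $\ell$.}
For $1\le k<r$, let $\Gamma_k(F)$ be the set of flags that agree with $F$ in all dimensions other than $k$. It is a circle, namely the projective line of $F_{k+1}/F_{k-1}$, where $F_0=\{0\}$. We have $B\Gamma_k(F)=\Gamma_k(BF)$ for $B\in S$.

Call $k$ \emph{free} if $\Cc$ contains some circle $\Gamma_k(F)$. In that case, applying an element of $\Omega$ shows that $\Dc$ contains such a circle. Property (R) and the invariance of $\Dc$ then give $\Gamma_k(F')\subseteq\Dc$ for every $F'\in\Dc$.

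Let $\ell$ be the least index that is not free, with $\ell=r$ if $1,\dots,r-1$ are all free.

\emph{Step 5. Proof of (a).}
Let $\xi=(F^0,w)$ satisfy \eqref{e:cert}. Put $\hat M(g)=e^{-L(\nu(g))}M(g)$, so that $J(\hat M(g),\xi)\ge1$ for every loop. Put $u_i=w_i+\dots+w_r$; these numbers are nonnegative and sum to $1$.

Suppose that $F\in\Dc$ and $M(g)F=F$. Define $a=a(g,F)\in\R^r$ by
\[
a_1+\dots+a_k=\ln\vol(\hat M(g)|F_k),\qquad k=1,\dots,r.
\]
In a basis adapted to $F$, the map $\hat M(g)$ is triangular, and its diagonal entries have moduli $e^{a_i}$. Let $\Lambda$ be the convex hull of all such vectors $a(g,F)$. It has three properties.

First, $\sum_iu_ia_i\ge0$ on $\Lambda$. By (R) there is a loop $g'$ with $M(g')F^0=F$. For every $n$,
\[
0\le\ln J(\hat M(g^ng'),\xi)=n\sum_iu_ia_i(g,F)+\ln J(\hat M(g'),\xi),
\]
and we let $n\to\infty$.

Second, if $k<r$ is not free, then $a_k\ge a_{k+1}$ on $\Lambda$. Suppose that $a_k(g,F)<a_{k+1}(g,F)$. Choose an affine coordinate on $\Gamma_k(F)$ with $F$ at $0$ and the second fixed point of $M(g)$ at infinity. Then $M(g)$ acts as multiplication by a number of modulus $e^{a_{k+1}-a_k}>1$. The open set $\Dc$ contains a neighbourhood of $F$ in this circle, and the forward images of that neighbourhood cover all but one point of the circle. Since $\Cc$ is closed and invariant, it contains $\Gamma_k(F)$. So $k$ is free.

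Third, if $k$ is free, then $\Lambda$ is invariant under the exchange of coordinates $k$ and $k+1$. It suffices to consider $a=a(g,F)$ with $a_k\ne a_{k+1}$. Then $M(g)$ has a second fixed flag $F'\in\Gamma_k(F)\subseteq\Dc$, and $a(g,F')$ is $a$ with these two coordinates exchanged.

Now take $a\in\Lambda$. Let $\bar a\in\Lambda$ be its average over the group generated by the exchanges at free indices. Then $\bar a_k=\bar a_{k+1}$ for free $k$, and $\bar a_k\ge\bar a_{k+1}$ for all other $k<r$. Hence $\bar a_1$ is the largest coordinate of $\bar a$, and
\[
0\le\sum_iu_i\bar a_i\le\bar a_1=\frac{a_1+\dots+a_\ell}{\ell}.
\]
We have shown that $\vol(\hat M(g)|F_\ell)\ge1$ whenever $F\in\Dc$ and $M(g)F=F$.

Fix $F\in\Dc$, and let $g$ be any loop. By (R) there is a loop $g'$ of duration at most $\tau'$ with $M(g'g)F=F$. Thus
\[
1\le\norm{\hat M(g')}^\ell\,\vol(\hat M(g)|F_\ell).
\]
The norms $\norm{\hat M(g')}$ are bounded over loops of bounded duration. Therefore
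\[
b=\inf_g\vol(\hat M(g)|F_\ell)>0.
\]
Choose loops $g_n$ that approach this infimum and for which $M(g_n)F_\ell$ converges to a subspace $W$. For every loop $g$,
\[
\vol(\hat M(g)|W)=\lim_{n\to\infty}\frac{\vol(\hat M(gg_n)|F_\ell)}{\vol(\hat M(g_n)|F_\ell)}\ge\frac bb=1 .
\]
This is the first assertion of (a). The second follows from the case $L=0$ and Theorem \ref{t:ioss}, because $W$ extends to a weighted flag with $w_\ell=1/\ell$.

\emph{Step 6. Proof of (b).}
We show that every rotation index $k$ is free. Let $g$ be the loop in its definition. The $j$-th power of the non-real eigenvalue is non-real for infinitely many $j$, and the eigenvalue property in the definition is open. By Step 1, it therefore holds on a nonempty open subset of $\Omega$.

In this subset choose $B$ with simple eigenvalues, so that the distinguished pair has an argument that is an irrational multiple of $\pi$, and all other arguments are rational multiples of $\pi$. After replacing $B$ by a power, all eigenvalues outside the pair are positive, and $B$ is still diagonalizable over $\mathbb C$. Let $P$ be the invariant plane of the pair. Let $Y$ be the invariant subspace of the $k-1$ eigenvalues of larger modulus.

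For $j\ne k$, a product of $j$ eigenvalues that has maximal modulus contains both members of the pair or neither. So $\wedge^jB$ has only one eigenvalue of maximal modulus, possibly repeated, and it is positive. For $j=k$, the dominant invariant subspace of $\wedge^kB$ is the plane $(\wedge^{k-1}Y)\wedge P$. On it, $\wedge^kB$ is conjugate to a multiple of an irrational rotation.

Decomposable vectors span each exterior power. Hence, for $F$ outside a nowhere dense subset of $\mathbb F$, the Pl\"ucker vector of each $F_j$ has a nonzero component in the dominant subspace of $\wedge^jB$. Choose such a flag $F$ in the open set $\Dc$.

Then $B^nF_j$ converges for every $j\ne k$. The limit is $Y$ for $j=k-1$ and $Y\oplus P$ for $j=k+1$. Meanwhile $B^nF_k$ accumulates at every $k$-dimensional subspace between $Y$ and $Y\oplus P$. The closed invariant set $\Cc$ thus contains a circle $\Gamma_k$, and $k$ is free.

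\emph{Step 7. Proof of (c).}
By Liouville's formula,
\[
\ln\det M(g)=\sum_p\T_p(g)\tr(A_p|_U).
\]
If (A) holds, then \eqref{e:starO} gives \eqref{e:trace}. If (A) fails, then (B) holds, and part (a) applies with $W=U$. It gives $\det M(g)\ge e^{rL(\nu(g))}\ge1$ whenever $\nu(g)\in\Oc$, so \eqref{e:trace} fails.

Finally, let $\Oc$ be the whole space. A loop satisfying \eqref{e:trace} decomposes into directed cycles, at least one of which has negative weight. Conversely, a cycle of negative weight can be repeated many times, with the minimizing dwell times, and joined to subsystem $1$ by fixed paths. The resulting loop satisfies \eqref{e:trace}. \qed

\end{document}
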